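# Lower Bounds for Federated Classification: Population Margins, Participating Clients and Improper Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li and Liu (2023) prove fast rates for the clients that take part in federated training, assuming a Bernstein condition on the random mixture of those clients. We determine what remains when the condition is placed only on the population from which clients are drawn. We study binary classification with $m$ clients, $n$ examples per client and noise exponent $\beta\in(0,1]$. Rates refer to the expected excess risk on participating clients, in the worst case over classes of fixed VC dimension, up to polylogarithmic factors. Under a population Bernstein condition, the optimal rate is $m^{-1/(2-\beta)}n^{-1/2}$, so the fast rate in $n$ is lost. Under the stronger Tsybakov condition, this is still the optimal rate for proper learners. Improper learners can be polynomially faster: their optimal rate is $m^{-1/(2-\beta)}n^{-1/(2-\min\{\beta,1/2\})}$ whenever this quantity is at least $1/m$. For $\beta\le1/2$ we determine their rate for every $n$.

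## 1 Introduction

In the two-level model of federated learning, $m$ client distributions are drawn from a meta-distribution, and each client then draws $n$ examples (Yuan et al., 2022). A trained model can be evaluated on the whole population or on the participating clients. Hu, Li and Liu (2023) bound the excess risk of empirical risk minimization (ERM) for both targets. With Bernstein exponent $\beta$, their rates are $m^{-1/(2-\beta)}$ and $(mn)^{-1/(2-\beta)}$, up to logarithms.

The first exponent is optimal for a classical reason. If every client is a point mass, the data amount to $m$ independent examples.

The second rate rests on their Assumption 2(a), a Bernstein condition for the mixture of the sampled clients. They verify it for quadratic loss over convex classes. In classification it is a random event, and it can fail in a well-behaved population because clients with opposing labels can cancel. This leads to our question:

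**How much of the population's margin do the participating clients inherit?**

The answer depends on whether the learner must be proper, that is, must output a member of the hypothesis class. Our contributions are the following.

- Under a population Bernstein condition alone, ERM attains $m^{-1/(2-\beta)}n^{-1/2}$, and no learner does better in the worst case. So Assumption 2(a) cannot be replaced by its population version.
- Under a population Tsybakov condition, the same lower bound holds for all proper learners, already with three hypotheses.
- Under that condition, we prove a lower bound for all learners and construct an improper learner, for any VC class, that matches it in expectation. The exponent inherited by the participating clients is $\min\{\beta,1/2\}$. The bounds match for all $n$ if $\beta\le1/2$ or $\beta=1$, and otherwise down to risk $1/m$.

All matches are up to powers of $d\log(mn)$, where $d$ is the VC dimension. For example, at $\beta=1/2$ and $n\approx\sqrt m$, the optimal proper rate is $m^{-11/12}$ and the optimal improper rate is $m^{-1}$. For i.i.d. data under Tsybakov noise there is no such separation.

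Section 2 gives the framework and the bound for ERM. Section 3 states the lower bounds, and Section 4 presents the improper learner. Sections 5 and 6 discuss related work and the remaining gap. The appendices contain all proofs.

## 2 Two-Level Distribution Framework

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $d\ge1$. We take it countable to avoid measurability questions. Clients $D_1,\dots,D_m$ are drawn independently from a meta-distribution $P$, and client $i$ holds $n$ independent examples from $D_i$. Throughout, $m\ge4$ and $n\ge2$.

We write $\mathcal L_P$ for the classification error on an example from a fresh client, and $P_X$ for the law of its input. We write $\mathcal L_D$ for the error under $D=\frac1m\sum_iD_i$. The **semi-excess risk** of a classifier $g$ is
$$\mathcal E_D(g)=\mathcal L_D(g)-\inf_{h\in\mathcal H}\mathcal L_D(h).$$
It can be negative when $g\notin\mathcal H$. Expectations cover the clients, their examples and the learner's randomness.

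Fix $\beta\in(0,1]$ and $B\ge1$.

**Assumption 1** (Population Bernstein condition). *Some minimizer $h^*$ of $\mathcal L_P$ over $\mathcal H$ satisfies, for every $h\in\mathcal H$,*
$$P_X(h\ne h^*)\le B\big(\mathcal L_P(h)-\mathcal L_P(h^*)\big)^\beta.\tag{1}$$

**Assumption 2** (Population Tsybakov condition). *The class $\mathcal H$ contains a Bayes classifier $h^*$ for the population, and (1) holds for every measurable classifier $h$.*

Assumption 1 is Assumption 2(b) of Hu et al. for the loss $|h(x)-y|/2$, up to a factor in $B$. It is implied by Assumption 2. Neither assumption requires the clients to resemble one another. Put
$$\epsilon=m^{-1/(2-\beta)},\qquad M=m\epsilon,\qquad\gamma=\min\{\beta,1/2\}.$$
Then $M\ge1$, $M^2=m\epsilon^\beta$ and $M^{2-\beta}=m^{1-\beta}$.

The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C_B(d\log mn)^Cb$, where $C_B$ depends only on $B$.

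**Theorem 1** (ERM). *Under Assumption 1, ERM on the pooled data satisfies $\mathcal E_D(\widehat h)\lesssim\epsilon/\sqrt n$ with probability at least $1-(mn)^{-2}$, and hence in expectation.*

## 3 Lower Bounds for Participating Clients

The results of this section hold for all $m,n,\beta$, with $B=32$. Learners may be randomized and may know $\beta$ and $B$. Every class used has VC dimension one.

### 3.1 Lower bound under the Bernstein condition

**Theorem 2** (All learners). *There is a class of three hypotheses such that every learner has $\mathbb E\,\mathcal E_D(\widehat g)\ge c\,\epsilon/\sqrt n$ for some $P$ satisfying Assumption 1.*

**Remark 1.** At $\beta=1$, the rate $1/(mn)$ of Hu et al. therefore becomes $1/(m\sqrt n)$ when the Bernstein condition is moved from $D$ to $P$.

### 3.2 Lower bounds under the Tsybakov condition

**Theorem 3** (Proper learners). *There is a class of three hypotheses such that every proper learner has $\mathbb E\,\mathcal E_D(\widehat g)\ge c\,\epsilon/\sqrt n$ for some $P$ satisfying Assumption 2.*

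**Theorem 4** (All learners).

*(a) For the class of thresholds, every learner has, for some $P$ satisfying Assumption 2,*
$$\mathbb E\,\mathcal E_D(\widehat g)\ge c\,\epsilon\left(n^{-1/(2-\gamma)}+n^{-1/2}M^{-\beta/2}\right).$$

*(b) There is a class of two hypotheses such that every learner has, for some $P$ satisfying Assumption 2,*
$$\Pr\big(\mathcal E_D(\widehat g)\ge c\,\epsilon/\sqrt n\big)\ge c/\sqrt n.$$

**Remark 2.** The exponent saturates at $1/2$ because client sampling can move the decision boundary of $D$ to a place where its regression function crosses zero linearly. Locating that crossing costs $\epsilon n^{-2/3}$.

**Remark 3.** By part (b), a guarantee with polylogarithmic dependence on the failure probability cannot improve Theorem 1 by more than logarithms. This is why the next section works in expectation.

## 4 Faster Rates with an Improper Learner

### 4.1 The learner

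The learner computes an ERM and reverses its labels on one set, if the data certify that this helps.

Let $\Lambda=\lceil C_0d\log(mn)\rceil$ for a large absolute constant $C_0$, and let $J=\lceil e^{\Lambda^6}\rceil$. We identify sets with their indicators, so $G-G'$ is a difference of functions. Let $\mathcal C_K$ consist of the sets computed from sets $\{h=1\}$, $h\in\mathcal H$, by Boolean circuits with at most $K$ arbitrary two-input gates.

Each client forms a *main* and a disjoint *auxiliary* sample, both of size $\lfloor n/2\rfloor$. Let $\xi_i(f)$ and $\chi_i(f)$ be the averages of $Yf(X)$ and $f(X)$ over the main sample of client $i$. Let $\xi_i^\circ$ and $\chi_i^\circ$ be the auxiliary versions. With $m_0=\lfloor m/4\rfloor$, set
$$Z=\sum_{i\le m}\xi_i,\qquad\pi_S=\sum_{i\le m}\chi_i,\qquad\widehat\pi=\frac m{2m_0}\sum_{i\le2m_0}\chi_i^\circ,$$
$$\widehat\sigma(f)^2=\frac m{2m_0}\sum_{i\le m_0}\big(\xi^\circ_{2i-1}(f)-\xi^\circ_{2i}(f)\big)^2.$$
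The *auxiliary data* are the auxiliary samples of the first $2m_0$ clients only.

1. **Build a dictionary.** For $F\in\mathcal C_2$ and integers $1\le K,\rho,p\le e^\Lambda$, consider
$$\mathcal B(F,K,\rho,p)=\{G\in\mathcal C_K:\widehat\sigma(F\cap G)\le\rho,\ \widehat\pi(F\cap G)\le p\}$$
with the pseudometric $\widehat\sigma(F\cap G-F\cap G')$. If it has a $\rho/\Lambda^2$-net of at most $J$ of its members, store one. The choice depends on $F$ only through its trace on the auxiliary data. Let $\mathcal U$ be the union of the stored nets.

2. **Run ERM.** Let $\widehat h$ be the first maximizer of $Z(h)$ in a fixed enumeration of $\mathcal H$.

3. **Correct.** Let $\mathcal G_K=\mathcal C_K$ for $K<\Lambda^6$, and $\mathcal G_K=\mathcal C_K\cup\{F\cap G:F\in\mathcal C_2,\,G\in\mathcal U\}$ otherwise. For a large absolute constant $C_1$, put
$$\operatorname{pen}_K(G)=C_1\left(\sqrt{K\Lambda\,\pi_S(G)/n}+K\Lambda/n\right),$$
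$$\Gamma=\max_{K\ge1,\ G\in\mathcal G_K}\big[-Z(\widehat h1_G)-\operatorname{pen}_K(G)\big]_+.$$
If $\Gamma>0$, output $\widehat h$ with its labels reversed on a maximizing $G$. Otherwise output $\widehat h$. Call the output $\widehat g$.

### 4.2 Learning rates

**Theorem 5** (Improper learner). *For every class of VC dimension $d$ and every $P$ satisfying Assumption 2,*
$$\mathbb E\,\mathcal E_D(\widehat g)\lesssim\epsilon\left(n^{-1/(2-\gamma)}+n^{-1/2}M^{-\gamma/2}\right).$$

The learner uses neither $\beta$ nor $B$. Comparing Theorems 4(a) and 5 gives the following.

**Corollary 1.** *Fix $d$ and $B\ge32$. Under Assumption 2, the minimax expected semi-excess risk, in the worst case over classes of VC dimension at most $d$ and up to polylogarithmic factors, is*
$$\begin{cases}(mn)^{-1/(2-\beta)}+m^{-(1+\beta)/2}n^{-1/2}&\text{if }\beta\le1/2,\\ m^{-1/(2-\beta)}n^{-2/3}&\text{if }1/2<\beta<1\text{ and }n\le M^{3/2},\\ m^{-1}n^{-1/2}&\text{if }\beta=1.\end{cases}$$

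**Remark 4.** If $\beta\le1/2$ and $n\le m^{1-\beta}$, this is the rate for $mn$ i.i.d. examples. In that range, arbitrary heterogeneity costs an improper learner only logarithms, while proper learners lose a power of $n$.

**Remark 5.** The proof rests on a dichotomy. If $\mathbb E\Gamma$ is large, the correction pays for the error of ERM. If it is small, no simple relabeling improves ERM by much. In that case, resampling a fraction $\tau^2$ of the clients changes the ERM label at a point with probability $\lesssim\tau$, except on a set of small population margin. Assumption 2 bounds the mass of that set, and the resulting stability bounds the risk.

## 5 Related Work

**Generalization in two-level models.** Yuan et al. (2022) distinguish participating from unparticipating performance, and Hu et al. (2023) give the fast rates examined here. Wang, Long and Mao (2025) obtain conditional mutual information bounds in this model, which are fast when the empirical risk is small. These are upper bounds. Hanneke and Kpotufe (2022) prove multitask lower bounds for sources that share an optimal classifier and each satisfy a Bernstein condition. We know of no earlier determination of the participating rate under a condition on the population alone.

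Table 1: **Semi-excess risk for participating clients**, for fixed $d$ and up to logarithms.

| Reference | Condition | Learners | Rate |
|---|---|---|---|
| Hu et al. (2023) | Bernstein for $D$ | ERM | at most $(mn)^{-1/(2-\beta)}$ |
| Theorems 1, 2 | Bernstein for $P$ | all | $\epsilon n^{-1/2}$, optimal |
| Theorems 1, 3 | Tsybakov for $P$ | proper | $\epsilon n^{-1/2}$, optimal |
| Theorems 4, 5 | Tsybakov for $P$ | all | $\epsilon n^{-1/(2-\gamma)}$ if this is at least $1/m$, optimal in expectation |

**Margins and improper learning.** For i.i.d. data under Tsybakov noise, ERM is optimal up to a logarithm (Massart and Nédélec, 2006). Hanneke, Wang and Xu (2026) remove that logarithm with a proper learner. Hanneke, Larsen and Zhivotovskiy (2024) separate proper from improper agnostic learning by a logarithmic factor.

The closest algorithmic precedent is Bousquet and Zhivotovskiy (2021). They obtain fast misspecified rates by relabeling disagreement regions, assuming bounded noise on the target distribution and finite combinatorial diameter. We borrow their idea that leaving the class can pay for estimation error. Our target $D$ need not satisfy any noise condition.

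The resampling argument is inspired by the noise stability of weighted majorities (Peres, 2004) and the stability of perturbed optimization (Kalai and Vempala, 2005). The lower bounds use standard two-point testing.

## 6 Conclusion

In the worst case, a population margin gives proper learners no fast rate in the local sample size. Under the Tsybakov condition, improper learners inherit the exponent $\min\{\beta,1/2\}$ in expectation, down to risk $1/m$.

One regime remains open. For $1/2<\beta<1$ and $n>M^{3/2}$, our bounds differ by at most $M^{(2\beta-1)/4}\le m^{0.026}$, apart from logarithms. We have not optimized the dependence on $d$, and we make no claim about computation or communication.

## References

- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.
- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.
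- S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. arXiv:2407.19777, 2024.
- S. Hanneke, H. Wang and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.
- X. Hu, S. Li and Y. Liu. Generalization bounds for federated learning: fast rates, unparticipating clients and unbounded losses. *ICLR*, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- Y. Peres. Noise stability of weighted majority. Preprint, 2004.
- Z. Wang, C. Long and Y. Mao. Generalization in federated learning: a conditional mutual information framework. *ICML*, 2025. arXiv:2503.04091.
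- H. Yuan, W. Morningstar, L. Ning and K. Singhal. What do we mean by generalization in federated learning? *ICLR*, 2022.

## A Setting and Definitions

In the notation of Section 4.1, define
$$\bar Z=\mathbb EZ,\qquad Z_D=\mathbb E[Z\mid D_1,\dots,D_m],\qquad\pi=mP_X,\qquad\sigma(f)^2=m\operatorname{Var}\xi_1(f).$$
These are defined at fixed $f$ and then evaluated at random arguments where needed. We have $2m\mathcal L_D(g)=m-Z_D(g)$ and $2m\mathcal L_P(g)=m-\bar Z(g)$. Also, $\sigma$ is a seminorm with $\sigma(f)^2\le\pi(f^2)$.

The next lemma is the standard relative deviation bound.

**Lemma 1.** *Let $O_1,\dots,O_k$ be independent. Let $\mathcal F$ be a class of $[-1,1]$-valued functions with at most $e^\lambda$ restrictions to any $2k$ points, where $\lambda\ge1$. Put $v=\sum_i\mathbb Ef(O_i)^2$ and $\widehat v=\sum_if(O_i)^2$. With probability at least $1-Ce^{-\lambda}$, every $f\in\mathcal F$ satisfies*
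$$\Big|\sum_i\big(f(O_i)-\mathbb Ef(O_i)\big)\Big|\le C(\sqrt{\lambda v}+\lambda),\qquad\widehat v\le2v+C\lambda,\qquad v\le2\widehat v+C\lambda.$$
*If the $O_i$ are i.i.d. and $\lambda\ge\log(2k+1)$, the first bound also holds with $k\operatorname{Var}f(O_1)$ in place of $v$.*

*Proof.* Take an independent copy $(O_i')$. For fixed $f$, with probability at least $1/2$ its deviation is at most $2\sqrt v$ and its sum of squares is at most $4v$.

Let $\delta_i=f(O_i)-f(O_i')$. Random swaps and Hoeffding's inequality give $|\sum_i\delta_i|\le2(\lambda\sum_i\delta_i^2)^{1/2}$ for all $f$, except with probability $2e^{-\lambda}$. So all deviations of the original sample are at most $C\sqrt{\lambda(v+\widehat v)}$, except with probability $4e^{-\lambda}$. Applying this to $f^2$ compares $v$ with $\widehat v$, and the three bounds follow.

For the last claim, use the class of functions $(f-j/k)/2$, $|j|\le k$, and take $j/k$ nearest to the mean of $f$. ∎

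We say that a statement holds *typically* if it fails with probability at most $Ce^{-\Lambda}$. The random quantities to which we apply such statements are $O(m)$. The exceptional events therefore add at most $1/n$ to expectations, and we absorb this without comment.

By Sauer's lemma and counting circuits, $\mathcal C_K$ has at most $e^{K\Lambda}$ traces on any $2mn$ points. Apply Lemma 1 to client samples and to pairs of them, and sum the failure probabilities over $K$. Typically, the following holds for all $K$ and $G,G'\in\mathcal C_K$.

> **(F1)** Each of $\sigma(G-G')$ and $\widehat\sigma(G-G')$ is at most twice the other plus $C\sqrt{K\Lambda}$. The same holds for the pairs $(\pi(G),\widehat\pi(G))$ and $(\pi(G),\pi_S(G))$, with additive term $CK\Lambda$.

Next condition on the clients and the auxiliary data, and apply Lemma 1 to the individual main examples. Since $|\mathcal U|\le e^{5\Lambda}J$, the following also holds typically.

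> **(F2)** $|(Z-Z_D)(h1_G)|\le\operatorname{pen}_K(G)$ for all $K$, $G\in\mathcal G_K$ and $h\in\mathcal H\cup\{1\}$.

For any one fixed subset of clients, (F2) also holds typically with $Z-Z_D$ restricted to that subset.

## B Proof of Theorem 1

The argument works whether the main samples have size $n$ or $\lfloor n/2\rfloor$. Put $e(h)=m(\mathcal L_P(h)-\mathcal L_P(h^*))$ and $p(h)=\pi(h\ne h^*)$. By (1), $p(h)\le BM^{2-\beta}e(h)^\beta$. By Lemma 1, (F1) and (F2), typically every $h\in\mathcal H$ satisfies
$$|(Z-\bar Z)(h-h^*)|\lesssim\sqrt{p(h)}+1,\qquad|(Z-Z_D)(h-h^*)|\lesssim\sqrt{(p(h)+1)/n}.$$

Suppose that $h=\widehat h$ or that $\mathcal L_D(h)\le\mathcal L_D(h^*)$. Then $Z(h-h^*)\ge0$ or $Z_D(h-h^*)\ge0$, so
$$2e(h)=-\bar Z(h-h^*)\lesssim\sqrt{p(h)}+1.$$
Hence $e(h)\lesssim M$ and $p(h)\lesssim M^2$. For every such $h$,
$$2m\big(\mathcal L_D(\widehat h)-\mathcal L_D(h)\big)\le(Z-Z_D)(\widehat h-h)\lesssim M/\sqrt n.$$
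This proves the theorem. ∎

Since $\mathbb E(Z-\bar Z)(h^*)=0$, the proof also gives
$$|\mathbb E(Z-\bar Z)(\widehat h)|\lesssim M.\tag{2}$$

## C Proofs of the Lower Bounds

Let $\mathcal X=\{1,2,\dots\}\cup\{\star\}$. For $j\ge0$, the threshold $h_j$ equals $-1$ exactly on $\{1,\dots,j\}$. The point $\star$ always has label $+1$, so it adds at most $1$ to the constant in (1).

We use two standard facts. Signs with means $u,u'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(u-u')^2$. By Pinsker's inequality, a test between two laws with divergence at most $1/2$ has average error at least $1/4$. It suffices to prove each lower bound on average over a prior on $P$.

### C.1 A construction with one uncertain point

Let
$$p=\max\{(mn)^{-\beta/(2-\beta)},m^{-\beta}\},\qquad\Delta=\tfrac14\sqrt{p/(mn)},$$
and let $\theta$ be a uniform sign. An *ordinary* client puts mass $p$ on the point $1$, with label mean $\theta\Delta/p\in[-\frac14,\frac14]$. It puts the remaining mass on $\star$.

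If $n\le m^{1-\beta}$, all clients are ordinary. Then $p=(4\Delta)^\beta$, so Assumption 2 holds.

If $n>m^{1-\beta}$, a client is the point mass at $(1,+1)$ with probability $1/(2m)$, and is ordinary otherwise. Here $\Delta\le1/(4m)$, so predicting $-1$ at the point $1$ has population excess risk at least $1/(4m)$. That point has mass at most $2m^{-\beta}$, so Assumption 2 holds again.

In both cases, with probability at least $1/2$ all participants are ordinary. Given this event, the two data laws have divergence at most $mnp\cdot\frac43(2\Delta/p)^2=\frac13$, and a wrong label at $1$ costs $\Delta$. One of $h_0,h_1$ is always Bayes for $D$. So for every class containing both, $\mathcal E_D\ge0$ and
$$\Pr(\mathcal E_D(\widehat g)\ge\Delta)\ge\tfrac18,\qquad4\Delta=\epsilon\max\{n^{-1/(2-\beta)},\,n^{-1/2}M^{-\beta/2}\}.\tag{3}$$

If $M$ is at most an absolute constant $M_0$, then $\Delta\ge c\epsilon/\sqrt n$, and (3) proves Theorems 2, 3 and 4. Assume from now on that $M>M_0$.

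### C.2 A construction with opposing clients

Fix $a\in[1,3]^k$. A client is *active* with probability $\epsilon^\beta=M^2/m$, and is otherwise the point mass at $(\star,+1)$. An active client has a uniform sign $\zeta$. Its inputs are uniform on $\{1,\dots,k\}$, and
$$\mathbb E[Y\mid X=j]=(\zeta+a_j/M)/8.$$

The population Bayes classifier is $h_0$. Reversing it on a subset of $\{1,\dots,k\}$ of mass $t\le\epsilon^\beta$ has excess risk $e\ge t/(8M)$. Hence $t\le\epsilon^{\beta(1-\beta)}(8Me)^\beta\le8e^\beta$, and Assumption 2 holds.

Let $N$ be the number of active participants. For $N>0$ let $z=-M\sum_i\zeta_i/N$, summing over them. Under $D$, the point $j$ has mass $N/(mk)$ and label mean $(a_j-z)/(8M)$. Put
$$\Omega=\{M^2/2\le N\le2M^2,\ z\in[3/2,2]\}.$$
For large $M_0$, Chebyshev's inequality for $N$ and the central limit theorem for the signs give $\Pr(\Omega)\ge c$.

We condition on the clients' activity indicators and signs, whose law does not depend on $a$. On $\Omega$, the data laws for $a$ and $a'$ have divergence at most
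$$n\|a-a'\|_2^2/(24k).\tag{4}$$

### C.3 Proof of Theorem 2

Take $\mathcal H=\{h_0,h_1,h_2\}$, $k=2$ and $a_1=1$. Modify the construction so that every active client has label mean $\theta w/(8M)$ at the point $2$. Here $\theta$ is a uniform sign and $0<w\le1/2$. Both $h_1$ and $h_2$ have population excess risk at least $\epsilon/32$, and they differ from $h_0$ on mass at most $\epsilon^\beta$. So Assumption 1 holds.

Under $D$, a wrong label at $2$ costs $\delta=Nw/(16mM)$. The two conditional data laws have total variation distance $t\le w\sqrt{Nn}/M$. The learner's average excess over the Bayes risk of $D$ is therefore at least $\delta(1-t)/2$.

The class contains a Bayes classifier for $D$ if $\theta=1$ or if $\Omega$ occurs. Otherwise one of $h_0,h_1$ is within $\delta$ of the Bayes risk. So the average conditional semi-excess risk is at least $\frac\delta2(1_\Omega-t)$. Since $\mathbb EN^{3/2}\le CM^3$,
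$$\mathbb E\,\mathcal E_D(\widehat g)\ge\epsilon w\,(c-Cw\sqrt n).$$
Choose $w$ to be a small constant multiple of $n^{-1/2}$. ∎

### C.4 Proof of Theorem 3

Take $\mathcal H=\{h_0,h_1,h'\}$, where $h'$ equals $-1$ only at the point $2$. Let $k=2$ and $w=1/(2\sqrt n)$, and let $a$ be uniform on $\{(1,1+w),(1+w,1)\}$.

On $\Omega$, the best hypothesis equals $-1$ exactly at the point with $a_j=1$. Each of the other two is worse by at least $\frac N{2m}\cdot\frac w{8M}\ge\epsilon w/32$. By (4), the learner misses the best hypothesis with conditional probability at least $1/4$. A proper learner always has $\mathcal E_D\ge0$, so the theorem follows. ∎

### C.5 Proof of Theorem 4

**(a)** By (3), it remains to prove a lower bound of $c\epsilon n^{-2/3}$. Let $k=\lceil n^{1/3}\rceil$ and $w=1/(2k)$. Draw a uniform offset $o\in\{0,w\}$ and independent uniform signs $\theta_j$, and set
$$a_j=1+o+(2j-1+\theta_j)w.\tag{5}$$
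This sequence is nondecreasing. So some threshold is Bayes for $D$, and $\mathcal E_D\ge0$ for every classifier.

The two possible values of $a_j$ are the endpoints of an interval of length $2w$. For either offset, these intervals cover $[3/2,2]$. For any $z$ in that range, at least one offset places $z$ in an interval at distance at least $w/2$ from both endpoints.

Condition on $\Omega$, on such an offset, and on all $\theta_{j'}$ except the sign $\theta_j$ of that interval. The Bayes label at $j$ is $\theta_j$, and an error there costs at least
$$\frac N{mk}\cdot\frac w{16M}\ge\frac\epsilon{64k^2}.$$
By (4), the divergence between the two values of $\theta_j$ is at most $n/(24k^3)\le1/24$. So the error occurs with conditional probability at least $1/4$.

**(b)** Use $\mathcal H=\{h_0,h_1\}$, $k=1$ and $w=1/(2\lceil\sqrt n\rceil)$. Let $a_1$ be the right side of (5), with $j$ uniform on $\{1,\dots,\lceil\sqrt n\rceil\}$. On $\Omega$, the pair $(o,j)$ has the property above with probability at least $w$. Given such a pair, the divergence is at most $1/24$ and an error costs at least $\epsilon w/32$. ∎

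## D Proof of Theorem 5

Define the deterministic measures
$$\mu(f)=\bar Z(h^*f),\qquad\omega(f)=\mathbb E(Z-\bar Z)(\widehat hf).$$
The measure $\mu$ is nonnegative because $h^*$ is Bayes, while $\omega$ is signed. Assumption 2 says that $\pi(G)\le BM^{2-\beta}\mu(G)^\beta$ for every set $G$. Integrating over level sets and using Jensen's inequality gives
$$\pi(f)\le BM^{2-\beta}b^{1-\beta}\mu(f)^\beta\qquad\text{for }0\le f\le b.\tag{6}$$

By the definition of $\Gamma$,
$$Z(\widehat h1_G)\ge-\Gamma-\operatorname{pen}_K(G)\qquad\text{for all }K\text{ and }G\in\mathcal G_K.\tag{7}$$
Reversing $\widehat h$ on $G$ changes $m\mathcal L_D$ by $Z_D(\widehat h1_G)$. So (F2) gives, typically,
$$m\mathcal E_D(\widehat g)\le m\mathcal E_D(\widehat h)-\Gamma.\tag{8}$$

### D.1 The dictionary

**Lemma 2.** *Fix a sign $y$, a number $\rho\ge\Lambda^{13}$ and sets $Q_1,\dots,Q_J$. Suppose that $\sigma(Q_j)\le3\rho$ and that $\sigma(Q_j-Q_k)\ge\rho/(3\Lambda^2)$ for $j\ne k$. Then $\Xi=\max_jy(Z-\bar Z)(Q_j)$ is at least $\rho$ with probability at least $1-e^{-10\Lambda}$.*

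*Proof.* Sudakov's inequality states that $J$ centered jointly Gaussian variables at pairwise $L_2$ distance at least $a$ have expected maximum at least $ca\sqrt{\log J}$ (Ledoux and Talagrand, 1991). So the Gaussian analogue of $\Xi$ has mean at least $c\Lambda\rho$.

To compare the two means, let $\alpha=\rho^{-1/2}$ and $\Phi(z)=\alpha^{-1}\log\sum_je^{\alpha z_j}$. This differs from the maximum by at most $\alpha^{-1}\log J\le\rho$. For $t\in[0,1]$, the third derivative of $t\mapsto\Phi(z+tv)$ has absolute value at most
$$8\alpha^2\sum_{j,k}g_jg_k|v_j|^3e^{|v_j|+|v_k|},\qquad g=\nabla\Phi(z),$$
where $g$ is a probability vector.

Let $v$ be one client's centered contribution, or a Gaussian vector with the same covariance. In the first case $|v_j|\le2$, and in the second $\mathbb Ev_j^2\le1$. In either case the displayed bound has expectation at most $C\alpha^2\max_j\mathbb Ev_j^2\le C\rho/m$. Replacing the clients by Gaussian vectors one at a time therefore changes $\mathbb E\Phi$ by at most $C\rho$. So $\mathbb E\Xi\ge c'\Lambda\rho$.

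For a maximum of sums of independent centered variables bounded by $2$, each sum having variance at most $v_*$, the lower-tail inequality of Klein and Rio (2005) gives
$$\Pr(\Xi\le\mathbb E\Xi/2)\le\exp\big(-c\min\{(\mathbb E\Xi)^2/v_*,\ \mathbb E\Xi\}\big).$$
Take $v_*=9\rho^2$. The claim follows for large $C_0$. ∎

**Lemma 3.** *Typically, the following holds for every tuple $(F,K,\rho,p)$ considered by the learner. If $F\subseteq\{h^*=y,\ \widehat h=-y\}$ for some sign $y$, and no net was stored for this tuple, then*
$$\rho\lesssim\Gamma+\sqrt{K(p+K)/n}+\sqrt K.$$

*Proof.* Fix one realization of the auxiliary data on which (F1) holds, and choose one member of $\mathcal C_2$ for each trace on it. This gives a deterministic family of at most $e^{2\Lambda}$ sets, in which every $F\in\mathcal C_2$ has a representative $F_0$ with $\pi(F\triangle F_0)\le C\Lambda$. Replacing $F$ by $F_0$ in the expressions below changes $\sigma$ by at most $C\sqrt\Lambda$. By (F1), it changes $\pi$ and $Z$ by at most $C\Lambda$.

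Consider a tuple $(F_0,K,\rho,p)$ with $\rho\ge\Lambda^{13}$. Suppose there are $G_1,\dots,G_J\in\mathcal C_K$ such that the sets $F_0\cap G_j$ satisfy the hypotheses of Lemma 2 and have $\pi$-measure at most $2p+K\Lambda^2$. Then fix one such family deterministically. By a union bound, typically the conclusion of Lemma 2 holds for all these families and both signs.

Now let $(F,K,\rho,p)$ be as in the statement. We may assume $\rho\ge\Lambda^{13}\sqrt K$. As no net was stored, $\mathcal B(F,K,\rho,p)$ contains $J$ members that are $\rho/\Lambda^2$-separated. By (F1), they form a family of the kind just described, so a deterministic one was fixed. One of its members $G$ has $y(Z-\bar Z)(F_0\cap G)\ge\rho$.

Since $y\bar Z(F\cap G)=\mu(F\cap G)\ge0$, we get
$$-Z(\widehat h1_{F\cap G})=yZ(F\cap G)\ge\rho-C\Lambda.$$
Finally, $F\cap G\in\mathcal C_{K+3}$ and $\pi_S(F\cap G)\lesssim p+K$. Apply (7). ∎

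### D.2 Resampling a block of clients

For an integer $0\le\ell\le m/2$, couple four runs of the learner as follows. They share $D_1,\dots,D_{m-\ell}$ and the auxiliary data, and hence the dictionary. Each run draws its own last $\ell$ clients. Given the clients, all main samples are independent. The runs are exchangeable, and each has the original law.

In this appendix, $h_r$, $Z_r$ and $\Gamma_r$ denote the values of $\widehat h$, $Z$ and $\Gamma$ in run $r$. Put
$$\tau=\sqrt{\ell/m},\qquad T=\{h_1\ne h_2\},\qquad q_\ell(x)=\Pr(x\in T).$$
Since $q_\ell(x)=\frac12\mathbb E\operatorname{Var}(\widehat h(x)\mid D_1,\dots,D_{m-\ell})$, it is nondecreasing in $\ell$. We write $q$ when $\ell$ is fixed. Also put
$$L=\lceil\log_2m\rceil,\qquad s(p)=\mathbb E\Gamma+1+\sqrt{p/n}.$$

**Lemma 4.** *There is a number $1\le A\lesssim1$ with the following property. If $\tau\ge1/(2n)$ and $V\subseteq U$ are fixed sets in $\mathcal C_{\lfloor\Lambda/\tau\rfloor}$, then*
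$$\mathbb E|\omega(T\cap V)|+\mu(q1_U)\le A\left(\tau|\omega(U)|+\frac{s(\pi(q1_U))}\tau\right).$$

*Proof.* Let $T_{rr'}=\{h_r=1,\ h_{r'}=-1\}$. Let $W_{rr'}$ be the contribution of the last $\ell$ clients to $Z_r-Z_{r'}$. For $k\le2L+1$, define $\mathcal A_k$ like $\mathcal C_k$, but allow $V$ as an extra input.

The sets $U\cap G$ with $G\in\mathcal A_k$ belong to $\mathcal C_K$ for $K=\lceil7\Lambda/\tau\rceil$, and $K\lesssim1/\tau\lesssim n$. Because $U$ and $V$ are fixed, these sets have only $e^{C\Lambda^2}$ traces. Define
$$\Sigma_k=\tau\sup_{G\in\mathcal A_k}\sigma(T_{12}\cap U\cap G),\qquad z_k=\mathbb E\sup_{G\in\mathcal A_k}|W_{12}(T_{12}\cap U\cap G)|,$$
$$\Theta=\Gamma_1+\Gamma_2+1+\sqrt{\pi(T_{12}\cap U)/n}.$$
By Jensen's inequality, $\mathbb E\Theta\le2s(\pi(q1_U))$. Below, $A'$ denotes a factor $\lesssim1$.

**Step One.** We show that typically, for all $k\le2L$ and $G\in\mathcal A_k$,
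$$W_{12}(T_{12}\cap U\cap G)\ge-R_k,\qquad R_k=A'\Theta+C\Lambda^{-1}\Sigma_{k+1}.\tag{9}$$

Split the set according to the value $y$ of $h^*$. Each part has the form $Q=F\cap U\cap G$ with $F=T_{12}\cap\{h^*=y\}\in\mathcal C_2$. Put $\rho=\lfloor\widehat\sigma(Q)\rfloor+1$ and $p=\lfloor\widehat\pi(Q)\rfloor+1$, so that $p\lesssim\pi(Q)+K$.

If a net was stored for $(F,K,\rho,p)$, let $G'$ be its first member nearest to $U\cap G$. Otherwise let $G'=\emptyset$. Put $Q'=F\cap G'$. In the first case use (F1). In the second, use (F1) and Lemma 3 for whichever of runs 1 and 2 predicts $-y$ on $F$. Since $\tau\sqrt K\lesssim1$ and $K\lesssim n$, both cases give
$$\tau\sigma(Q-Q')\le4\Lambda^{-2}\tau\sigma(Q)+A'\Theta.\tag{10}$$

The set $Q'$ lies in $T_{12}$ and belongs to $\mathcal G_{\Lambda^6}$. By (F1), in both runs $\pi_S(Q')\lesssim p+K$, and so $\operatorname{pen}_{\Lambda^6}(Q')\lesssim\Theta$. Applying (7) in both runs gives $(Z_1-Z_2)(Q')\ge-A'\Theta$. The shared clients have the same conditional mean in both runs. So by (F2), their contribution to this difference has absolute value $\lesssim\Theta$. Therefore
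$$W_{12}(Q')\ge-A'\Theta.\tag{11}$$

Given the auxiliary data, $G'$ is determined by the traces of $F$ and $U\cap G$ on those data. It thus ranges over at most $e^{C\Lambda^2}$ sets, and $Q-Q'$ ranges over a fixed class with at most $e^{C\Lambda^2}$ traces. The last $\ell$ clients are independent of the auxiliary data, so Lemma 1 gives
$$|W_{12}(Q-Q')|\le C\Lambda\tau\sigma(Q-Q')+C\Lambda^2.$$
Together with (10) and (11), this proves (9).

**Step Two.** The class $\mathcal A_k$ contains $\mathcal X$ and is closed under complements. So (9) implies
$$|W_{12}(T_{12}\cap U\cap G)|\le W_{12}(T_{12}\cap U)+2R_k.$$
We have $1_{T_{12}}-1_{T_{21}}=(h_1-h_2)/2$, and the runs are exchangeable. Hence
$$2\,\mathbb EW_{12}(T_{12}\cap U)=\mathbb EW_{12}(h_11_U)=\tau^2\omega(U).$$
The last equality holds because $h_1$ is symmetric in its $m$ clients and independent of the last block of run 2. Consequently,
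$$z_k\le\tfrac12\tau^2|\omega(U)|+2\,\mathbb ER_k.\tag{12}$$

**Step Three.** Let $Q=T_{12}\cap U\cap G$ with $G\in\mathcal A_k$, and let $Q^\pm=Q\cap\{h_3=\pm1\}$. Then
$$W_{13}(Q)=W_{13}(Q^-)+W_{12}(Q^+)-W_{32}(Q^+).$$
Each term has the form $W_{rr'}(T_{rr'}\cap U\cap G'')$ with $G''\in\mathcal A_{k+1}$. So $\mathbb E\sup_G|W_{13}(Q)|\le3z_{k+1}$. The same holds for $W_{14}$, and thus $\mathbb E\sup_G|W_{34}(Q)|\le6z_{k+1}$.

The process $W_{34}$ is independent of $(h_1,h_2)$. For fixed $Q$, the variable $W_{34}(Q)$ is centered, has variance $v=2\tau^2\sigma(Q)^2$, and has fourth moment at most $3v^2+4v$. Hölder's inequality gives $\sqrt v\le1+3\,\mathbb E|W_{34}(Q)|$. Hence $\mathbb E\Sigma_k\le1+18z_{k+1}$. By (12), for large $C_0$ and $k\le2L-1$,
$$\mathbb E\Sigma_k\le9\tau^2|\omega(U)|+A'\,\mathbb E\Theta+\tfrac12\mathbb E\Sigma_{k+2}.$$
Iterate $L$ times and use $\Sigma_{2L+1}\le\sqrt m$. This yields
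$$\mathbb E\Sigma_1\lesssim\tau^2|\omega(U)|+s(\pi(q1_U)).\tag{13}$$

**Step Four.** For any fixed set $Q$, Lemma 1 gives
$$|\omega(Q)|\le\mathbb E\sup_{h\in\mathcal H}|(Z-\bar Z)(h1_Q)|\lesssim1+\sup_{h\in\mathcal H}\sigma(h1_Q).$$
Since $V\cap\{h=\pm1\}\in\mathcal A_1$, it follows that $|\omega(T_{12}\cap V)|\lesssim1+\Sigma_1/\tau$.

Next let $Q=T_{12}\cap U\cap\{h^*=y\}\in\mathcal C_K$, and let $r\in\{1,2\}$ be the run that predicts $-y$ on $Q$. By (7) and (F1), typically $yZ_r(Q)\le\Gamma_r+\operatorname{pen}_K(Q)\lesssim\Theta/\tau$. Lemma 1 for the class $\{F\cap U:F\in\mathcal C_2\}$ gives, typically, $|(Z_r-\bar Z)(Q)|\lesssim1+\sigma(Q)$. So
$$\mu(Q)=y\bar Z(Q)\lesssim(\Theta+\Sigma_1)/\tau.$$

Sum over $y$, add the symmetric bounds for $T_{21}$, and take expectations using (13). ∎

### D.3 The set of unstable points

**Lemma 5.** *If $\tau\ge1/(2n)$, there is a function $u:\mathcal X\to[0,2]$ such that $u\ge1$ on $\{q\ge96AL\tau\}$ and*
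$$\mu(qu)\lesssim s(\pi(qu))/\tau.$$

*Proof.* Let $k=\lfloor1/(4A\tau)\rfloor$, and let $T^1,\dots,T^k$ be independent copies of $T$. For $0\le i\le k$ and $0\le j\le L$, let $U_{i,j}$ be the set of points lying in at least $j$ of $T^1,\dots,T^i$. Then
$$U_{i,j+1}=U_{i-1,j+1}\ \sqcup\ \big(T^i\cap(U_{i-1,j}\setminus U_{i-1,j+1})\big).\tag{14}$$
This recursion computes all the sets involved with at most $CL(k+1)\le\Lambda/\tau$ gates. Define
$$u(x)=\sum_{j=0}^L2^{j-L}\Pr(x\in U_{k,j}).$$

If $q(x)\ge96AL\tau$, then $k\ge1/(8A\tau)$ and $kq(x)\ge12L$. Chebyshev's inequality gives $\Pr(x\in U_{k,L})\ge2/3$. The terms $j=L-1$ and $j=L$ then show that $u(x)\ge1$.

Put $w_j=\max_{i\le k}\mathbb E|\omega(U_{i,j})|$ and $p_j=\mathbb E\pi(q1_{U_{k,j}})$. Apply Lemma 4 to each increment in (14), conditionally on the earlier copies. Since $s$ is increasing and concave,
$$w_{j+1}\le kA\left(\tau w_j+\frac{s(p_j)}\tau\right)\le\frac{w_j}4+\frac{s(p_j)}{4\tau^2}.$$

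Let $\bar w=\sum_j2^{j-L}w_j$ and $\bar s=\sum_j2^{j-L}s(p_j)$. Since $w_0\le2m$, summing the last display gives $\bar w\le4+\bar s/\tau^2$. By Cauchy–Schwarz, $\bar s\le2s(\pi(qu))$. A final application of Lemma 4, to the sets $U_{k,j}$, gives
$$\mu(qu)\le A(\tau\bar w+\bar s/\tau)\lesssim s(\pi(qu))/\tau.\qquad∎$$

### D.4 Completion of the proof

Put
$$s_0=\max\{1,Mn^{-1/(2-\gamma)}\},\qquad a_0=M^2(s_0/M)^\gamma.$$
Then $1\le s_0\le M$, $a_0\ge1$, and
$$\sqrt{a_0/n}=M\max\{n^{-1/(2-\gamma)},\,n^{-1/2}M^{-\gamma/2}\}\le s_0.\tag{15}$$

Let $\ell_0=\lceil ms_0/(4M)\rceil\le m/2$. Let $\ell_i=4^i\ell_0$ for $0\le i\le I$, where $I$ is maximal with $\ell_I\le m/2$. Write $\tau_i,q^i,u^i$ for the objects of Lemma 5 at $\ell_i$, and put $b_i=96AL\tau_i$. We have
$$\frac1{4n}\le\frac{s_0}{4M}\le\tau_0^2\le\frac{2s_0}M,\qquad b_{i+1}=2b_i,\qquad b_I>1.$$
Define
$$a=\max\{\pi(q^0),\pi(q^0u^0),\dots,\pi(q^Iu^I)\},\qquad s_*=s(a)+s_0.$$
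Lemma 5 gives $\mu(q^iu^i)\lesssim s_*/\tau_i$. Lemma 4 with $U=\mathcal X$, together with (2), gives $\mu(q^0)\lesssim\tau_0M+s_*/\tau_0\lesssim s_*/\tau_0$.

Let $f=q^iu^i$, or let $f=q^0$ and $i=0$. Pointwise,
$$f\le\min\{f,4b_i\}+2\sum_{j>i}\min\{q^ju^j,2b_j\}.\tag{16}$$
Indeed, the first term suffices where $q^i\le2b_i$. At any other point, $b_j<q^i\le2b_j$ for some $j>i$. There $q^j\ge q^i$, and hence $u^j\ge1$.

The term with index $j\ge i$ in (16) is pointwise $\lesssim\tau_j$ and has $\mu$-integral $\lesssim s_*/\tau_j$. By (6), its $\pi$-integral is $\lesssim M^{2-\beta}s_*^\beta\tau_j^{1-2\beta}$. Since $\tau_0\le\tau_j\le1$, we have $\tau_j^{1-2\beta}\le\tau_0^{2(\gamma-\beta)}$. There are at most $L+1$ terms, so
$$a\lesssim M^{2-\beta}s_*^\beta(s_0/M)^{\gamma-\beta}=a_0\Big(\frac{s_*}{s_0}\Big)^\beta\le a_0\left(2+\frac{\mathbb E\Gamma}{s_0}+\sqrt{\frac a{a_0}}\right),$$
where the last step uses (15). Solving for $a$ gives
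$$a\lesssim a_0(1+\mathbb E\Gamma/s_0).\tag{17}$$

It remains to turn stability into a risk bound. We have $\mathbb EZ(\widehat h)\ge\mathbb E\sup_{h\in\mathcal H}Z_D(h)$. Use the coupling with $\ell=0$, in which $\mathbb E(Z_1-Z_D)(h_2)=0$. By (F1), (F2) and the monotonicity of $q_\ell$,
$$m\,\mathbb E\,\mathcal E_D(\widehat h)\le\tfrac12\mathbb E(Z_1-Z_D)(h_1-h_2)=\mathbb E(Z_1-Z_D)(h_11_T)\lesssim\sqrt{(a+1)/n}.$$

Combine this with (8) and (17). For some $A'\lesssim1$,
$$m\,\mathbb E\,\mathcal E_D(\widehat g)\le A'\sqrt{\frac{a_0}n}\left(1+\sqrt{\frac{\mathbb E\Gamma}{s_0}}\right)-\mathbb E\Gamma\le A'\sqrt{\frac{a_0}n}+\frac{A'^2a_0}{4ns_0}\lesssim\sqrt{\frac{a_0}n}.$$
Dividing by $m$ and substituting (15) proves Theorem 5. ∎
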